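\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathbb K}
\newcommand{\LL}{\mathbb L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\codim}{codim}

\title{An Explicit Universal Solution for Matrix Completion Problems with a Bounded Number of Free Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Many code design problems ask to fill the free blocks of a partly prescribed matrix so that every minor that can be nonzero is nonzero. We show that a single explicit matrix solves all such problems of a given size in which the number $b$ of free blocks, counted with repetitions, is bounded. Precisely, for all $q$, $b$ and $k<N$ we construct a $k\times(N-k)$ matrix $X$ over $\F_{q^d}$, with $d\le 2^{O(b^{13})}kN^{2+o(1)}$, such that every matrix $A+B_1XC_1+\dots+B_bXC_b$ with coefficients over $\F_q$ has the rank that it has for generic $X$. The construction is deterministic and takes time polynomial in $d$, $\log q$ and the characteristic. For $b\ge2$, every matrix with this property needs $d\ge\min\{k,N-k\}^2$. As an application, for fixed memory we extend any prescribed MDS code or maximally recoverable code with unequal locality to a convolutional code with the same locality and optimal column distances up to the memory.
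\end{abstract}

\section{Introduction}

In a \emph{matrix completion problem}, some entries of a matrix are prescribed, some are tied to each other, and the rest have to be chosen so that no minor vanishes unless the constraints force it to. Dang, Lieb, Soto and Sprintson \cite{DLSS26} describe \emph{Maximum Distance Profile} (MDP) convolutional codes and \emph{Maximally Recoverable Locally Recoverable Codes} (MR-LRCs) in this way. For certain parameters of both families, they fix some blocks over a base field $\F_q$ and find the remaining blocks over an extension $\F_{q^d}$. They note that the two families need separate proofs and that they have no direct passage from one to the other. As the main challenge, they ask for a method that works uniformly for many constraint patterns.

For linear constraints, random entries from an extension of polynomial degree give a solution with high probability. The difficulty is to find one deterministically, since there are exponentially many minors. The algorithms of \cite{Gee99,HKM05} treat one matrix, or an explicitly listed family of matrices, in which no variable is repeated. Explicit solutions for all minors at once have been found one pattern at a time, for example for MR-LRCs \cite{GG22} and for MDP codes \cite{GRS06,ANNR24,SQF26}.

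Repeated blocks are a particular obstacle. Three copies of one free block already describe the MDS codes of order three of \cite{BGM22}, which are closely tied to maximally recoverable tensor codes; see the survey \cite{BG26}. For general dimension $k$, the explicit construction in \cite{BDG24} has extension degree $k^{O(k)}$. The best bound we know of is quasi-polynomial and is due to Chatterjee, Ghosh, Guo, Gurjar, Raj and Zhang, as reported in \cite{Exp26}. The constructions of the rank-metric analogues in \cite{GXYZ24,Zul26} are randomized. Subspace designs give general explicit results of a different kind: they imitate random codes approximately and over vector alphabets \cite{BCDZ25}, or they test a Hall-type condition after each entry is replaced by a block (see \cite{KS26}).

We solve all problems with a bounded number of free blocks at once. We construct one matrix $X$ over $\F_{q^d}$ such that
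\begin{equation}\label{pencil}
M(X)=A+B_1XC_1+\dots+B_bXC_b
\end{equation}
has its generic rank for \emph{all} matrices $A,B_j,C_j$ over $\F_q$, of any compatible sizes. The matrix $X$ depends only on $q$, $b$ and its own size $k\times(N-k)$. For fixed $b$, the degree is $d\le kN^{2+o(1)}$, and the construction takes time polynomial in $N$, $\log q$ and the characteristic. For $b=1$, such matrices are the redundancy parts of systematic generator matrices of MRD codes \cite{Gab85}. For $b\ge2$ and square $X$, the degree has to be at least quadratic in $N$.

Consequently, a problem with at most $b$ free blocks, counted with repetitions, is solved by copying submatrices of $X$ into these blocks. The prescribed entries may be arbitrary in number, position and value. One does not need to know which minors are non-trivial, and these need not obey any Hall-type criterion. The price is an exponential dependence on a power of $b$. For MR-LRCs, and for MDP codes without prescribed entries, the specialized constructions cited above use smaller fields than ours.

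The proof has two parts. First, we choose a Gabidulin code whose evaluation points satisfy a difference equation with respect to a second field automorphism, and we show that it misses the generic rank by at most $2b^2$. The use of scaling automorphisms follows the folded Wronskian method \cite{GK16}, and the step from an invariant subspace to a constant one is in the spirit of Shidlovskii's lemma \cite{Shi89}. Second, we show that the remaining defect can always be repaired within one fixed family of codes, whose dimension is bounded in terms of $b$. This starts from a local improvement lemma, related to the local search arguments in \cite{Gee99,BJP18}.

Section 2 contains the preliminaries. Section 3 contains the construction, its proof and the lower bound. In Section 4, we apply it to convolutional codes and to maximally recoverable codes. Section 5 lists what remains open.

\section{Preliminaries}

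Vectors are rows unless stated otherwise. A subspace defined over a field keeps its name when scalars are extended. A matrix is \textbf{generic} if its entries are independent indeterminates.

\subsection{Block Matrix Completion}

In \cite[Definition 1]{DLSS26}, a matrix completion problem is given by polynomial constraints on the entries. A minor is \textbf{non-trivial} if it is not nilpotent modulo the constraints, and a \textbf{solution} satisfies the constraints and makes all non-trivial full-size minors nonzero. We consider the following constraints.

\begin{definition}
In a \textbf{block completion problem with $b$ free blocks} over $\F_q$, one is given $b$ disjoint submatrices of a matrix, each specified by a set of rows and a set of columns. Some of these submatrices may be required to be equal. All entries outside them have prescribed values in $\F_q$.
\end{definition}

The quotient by these constraints is a polynomial ring. Hence, a minor is non-trivial exactly if it is a nonzero polynomial in the free entries.

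\begin{definition}
A \textbf{pencil with $b$ terms} over $\F_q$ is a function $M$ of the form \eqref{pencil}, with $A,B_j,C_j$ over $\F_q$. Its \textbf{generic rank} is its rank at a generic matrix. A matrix $X$ over an extension of $\F_q$ is \textbf{$b$-universal} over $\F_q$ if $\rk M(X)$ equals the generic rank for every such pencil.
\end{definition}

A submatrix of a pencil with $b$ terms is again a pencil with $b$ terms. So if $X$ is $b$-universal, every minor of $M$ that is not identically zero is nonzero at $X$. The next lemma reduces universality to a property of a linear code.

\begin{lemma}\label{lem:reduction}
Let $\E\supseteq\F_q$ be a field and $\Gamma\in\E^{k\times N}$. Suppose that $(I_b\otimes\Gamma)\Phi$ is invertible for every $\Phi\in\F_q^{bN\times bk}$ such that $(I_b\otimes Y)\Phi$ is invertible for a generic $k\times N$ matrix $Y$. Then the row space of $\Gamma$ has a generator matrix $[I_k\ X]$, and $X$ is $b$-universal.
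\end{lemma}

\begin{proof}
For the first claim, let $\Phi$ select the first $k$ columns of each copy of $\Gamma$. For the second, it suffices to show that a square, generically invertible pencil $M$ is invertible at $X$. Define the subspace
\[
U=\Big\{\big((uB_j,w_j)\big)_{j=1}^b\ :\ uA+\sum_jw_jC_j=0\Big\}\subseteq(\F_q^N)^b .
\]
Let $X'$ be a matrix over any extension field, and let $\cC'$ be the row space of $[I_k\ X']$. Then $u\mapsto((uB_j,uB_jX'))_j$ maps the left kernel of $M(X')$ onto $U\cap\cC'^{\,b}$. The kernel of this map consists of the $u$ with $uA=0$ and all $uB_j=0$. It is zero because $M$ is generically invertible.

Write $U$ as the left kernel of a matrix $\Phi_0$ over $\F_q$. We have shown that $M(X')$ is invertible if and only if $(I_b\otimes[I_k\ X'])\Phi_0$ has rank $bk$. This holds for generic $X'$, and some $bk$ columns $\Phi$ of $\Phi_0$ witness it. By the hypothesis, it then holds for $X'=X$.
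\end{proof}

\subsection{Locally Recoverable Codes and Convolutional Codes}

We recall \cite[Definition 3]{DLSS26}. Consider a linear code of dimension $k=k_0+\dots+k_{\ell-1}$ whose coordinates consist of $\ell$ groups, of sizes $n_i\ge k_i$, and $h$ further coordinates. A set of coordinates is \textbf{admissible} if it consists of $k_i$ coordinates from group $i$, for each $i$, and the last $h$ coordinates. The code is an \textbf{MR-LRC with unequal locality (UL)} if its restriction to group $i$ has dimension at most $k_i$ and its restriction to each admissible set is a $[k+h,k]$ MDS code. The restrictions to the groups, called \textbf{local codes}, are then $[n_i,k_i]$ MDS codes. The case $\ell=1$, $n_0=k_0$ gives all MDS codes.

An $(n,k)$ \textbf{convolutional code} is the row module of a $k\times n$ polynomial matrix $G(z)=\sum_iG_iz^i$, where we always have $\rk G_0=k$. Its degree $\delta$ is the largest degree of a full-size minor of $G(z)$. The \textbf{sliding generator matrix} $G_j^c$ is the block upper triangular matrix $(G_{t-a})_{0\le a\le t\le j}$. The \textbf{column distance} $d_j^c$ is the least weight of $(u_0,\dots,u_j)G_j^c$ with $u_0\ne0$.

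\begin{theorem}[\cite{GRS06}]\label{thm:criterion}
One has $d_j^c\le(n-k)(j+1)+1$. Equality holds if and only if every full-size minor of $G_j^c$ that uses at most $tk$ of the first $tn$ columns, for each $t=1,\dots,j$, is nonzero.
\end{theorem}

The code is \textbf{MDP} if equality holds for $j=\lfloor\delta/k\rfloor+\lfloor\delta/(n-k)\rfloor$.

\subsection{Skew Polynomials and Gabidulin Codes}\label{sec:skew}

Let $\sigma$ be an automorphism of finite order of a field $\LL$. The ring $R=\LL[x;\sigma]$ consists of the polynomials $\sum a_ix^i$, with the rule $xa=\sigma(a)x$. It acts on $\LL$, with $x$ acting as $\sigma$. It is contained in the skew field $\cQ$ of formal series $\sum_{i\le j}a_ix^i$, $j\in\mathbb Z$. All modules and vector spaces over these rings are left modules.

Suppose that the entries of $y\in\LL^N$ are linearly independent over the fixed field of $\sigma$. Then $y,\sigma(y),\dots,\sigma^{N-1}(y)$ is a basis of $\LL^N$; see e.g.\ \cite{NZ26}. The \textbf{Gabidulin codes} with evaluation vector $y$ are
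\[
\cC_i=\operatorname{span}_{\LL}\{\sigma^a(y):0\le a<i\},\qquad i\in\mathbb Z .
\]
Thus $\cC_i=0$ for $i\le0$ and $\cC_i=\LL^N$ for $i\ge N$. For $f\in R$, we write $\ev(f)=f(y)$, and we apply $\ev$ to tuples componentwise. For $i\le N$, the map $\ev$ is a bijection from the polynomials of degree less than $i$ onto $\cC_i$.

\section{Construction of Universal Matrices}

Fix a prime power $q$ and integers $b\ge1$ and $1\le k<N$. Set
\begin{gather*}
P=b^2+1,\qquad \nu=N+2P,\qquad H=2P^3\nu^3,\\
g=2b^5+2b^3+2P^2+1,\qquad g'=b^2g+2P^2+1,\qquad \kappa=\max\{k-g,0\}.
\end{gather*}
Choose a field $F=\F_{q^e}$, an odd integer $m$ and elements $\zeta,\gamma\in F^*$ such that
\begin{equation}\label{parameters}
m>(P+1)\nu,\qquad \zeta\text{ has order }m,\qquad \gamma^m\text{ has order greater than }H.
\end{equation}
Theorem \ref{thm:size} below provides small $e$ and $m$. Let $\K$ be the extension of $F$ of degree $m$, and let $\sigma$ be its Frobenius automorphism over $F$. By Hilbert's Theorem 90, there is $s\in\K^*$ with $\sigma(s)=\zeta s$. The powers $1,s,\dots,s^{m-1}$ are eigenvectors of $\sigma$ for distinct eigenvalues, so they form a basis of $\K$ over $F$.

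Let $\LL=\K(T)$. Extend $\sigma$ by $\sigma(T)=T$, and let $\tau$ be the automorphism of $\LL$ over $\K$ with $\tau(T)=\gamma T$. These two automorphisms commute. With $[a]=\zeta^a-1$, define
\[
y_j=\sum_{a=0}^jy_{j,a}\,s^aT^{j-a},\qquad j=0,\dots,N-1,
\]
where $y_{j,j+1}=0$, $y_{j,j}=1$, and
\begin{equation}\label{recursion}
(\gamma^{j-a}-1)\,y_{j,a}=[a+1][a]\,y_{j,a+1}+[a+2][a+1]\,y_{j,a+2},\qquad 0\le a<j.
\end{equation}
The factor on the left is nonzero by \eqref{parameters}. The $y_j$ are monic in $s$, of distinct degrees less than $m$. Hence, they are linearly independent over $F(T)$, the fixed field of $\sigma$. We use the notation of Section \ref{sec:skew} for $y=(y_0,\dots,y_{N-1})$.

Let $\xi$ be a $(k-\kappa)\times g'$ matrix of variables, listed in any order as $\xi_0,\dots,\xi_{J-1}$, where $J=(k-\kappa)g'$. Define the $k\times N$ matrix
\begin{equation}\label{Gamma}
\Gamma(T,\xi)=\begin{bmatrix}I_\kappa&0\\0&\xi\end{bmatrix}
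\begin{bmatrix}y\\ \sigma(y)\\ \vdots\\ \sigma^{\kappa+g'-1}(y)\end{bmatrix}
\end{equation}
over $\K[T,\xi]$. Finally, let $\omega$ have degree $(b+1)^JbkN$ over $\K$, and obtain $\Gamma$ from \eqref{Gamma} by the Kronecker substitution
\begin{equation}\label{kronecker}
\xi_i=\omega^{(b+1)^i},\qquad T=\omega^{(b+1)^J}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $d=em(b+1)^JbkN$. The row space of $\Gamma\in\F_{q^d}^{k\times N}$ has a generator matrix $[I_k\ X]$, and $X$ is $b$-universal over $\F_q$.
\end{theorem}

The proof takes the next three subsections.

\subsection{The Difference Equation}

Put $\partial=s^{-1}(x-1)\in R$ and
\[
D=1+T(s+T)\partial^2\in R .
\]
This is a skew polynomial of degree $2$ with leading coefficient $\mu=\zeta^{-1}s^{-2}T(T+s)$. Since $\partial(s^a)=[a]s^{a-1}$, the recursion \eqref{recursion} says that $\tau(y)=D(y)$. Write $f^\tau$ for the result of applying $\tau$ to the coefficients of $f\in\cQ$. This is an automorphism of $\cQ$, and
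\begin{equation}\label{tauaction}
\ev(xf)=\sigma(\ev(f)),\qquad \ev(f^\tau D)=\tau(\ev(f))\qquad\text{for }f\in R.
\end{equation}
The operator $D$ was chosen for the sake of the following lemma.

\begin{lemma}\label{lem:rigid}
Let $S\in\cQ$ be nonzero with leading term $cx^j$, where $|j|<m$ and $c$ is a quotient of two polynomials in $\K[T]$ of degree at most $H$. If $S^\tau D=DS$, then $j=0$ and $c\in F$.
\end{lemma}

\begin{proof}
Comparing leading coefficients gives $\tau(c)\sigma^j(\mu)=\mu\sigma^2(c)$, that is,
\begin{equation}\label{leading}
\zeta^{-2j}(T+\zeta^js)\,\tau(c)=(T+s)\,\sigma^2(c).
\end{equation}
Let $\eta=\gamma\zeta^2$ and $\alpha_i=-\eta^is$. Let $o_i\in\mathbb Z$ be the order of $c$ at $T=\zeta^{-2}\alpha_i$. Since $\sigma^{-2}(\alpha_i)=\zeta^{-2}\alpha_i$ and $\gamma\alpha_i=\zeta^{-2}\alpha_{i+1}$, the orders of $\sigma^2(c)$ and $\tau(c)$ at $\alpha_i$ are $o_i$ and $o_{i+1}$, respectively.

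For $0<|i|\le H$, we have $\eta^{im}=\gamma^{im}\ne1$. So $\eta^i$ is not a power of $\zeta$, and neither linear factor in \eqref{leading} vanishes at $\alpha_i$. Therefore,
\[
o_{-H}=\dots=o_0\qquad\text{and}\qquad o_1=\dots=o_{H+1}.
\]
If $j\ne0$, then $\zeta^j\ne1$, and \eqref{leading} at $\alpha_0$ gives $o_1=o_0+1$. One of the two common values is then nonzero, so $c$ has $H+1$ distinct zeros or $H+1$ distinct poles. This is impossible, and hence $j=0$.

Now $\tau(c)=\sigma^2(c)$, and iterating $m$ times gives $c(\gamma^mT)=c(T)$. A zero or pole of $c$ in $\overline{\K}^{\,*}$ would give more than $H$ of them. So $c=c_0T^a$ with $c_0\in\K$ and $|a|\le H$, and $\gamma^{ma}=1$ forces $a=0$. Finally, $\sigma^2(c)=\tau(c)=c$. As $m$ is odd, $c\in F$.
\end{proof}

\subsection{Linear Relations Between Codewords}

Let $1\le p\le P$, and let $U$ be a subspace of $(F^N)^p$. We study
\[
\cK=\{f\in R^p:\ev(f)\in U\}.
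\]
By \eqref{tauaction}, $\cK$ is an $R$-module and is stable under the map $\theta(f)=(f_i^\tau D)_{i=1}^p$. For $w\in\mathbb Z^p$, let $R_w^p$ be the set of $f$ with $\deg f_i<w_i$ for all $i$, where $\deg0=-\infty$. Put $\cK_w=\cK\cap R^p_w$. For $t\in\mathbb Z$, we write $w+t$ for $(w_1+t,\dots,w_p+t)$.

For a subspace $W\subseteq F^p$, denote by $RW$ and $\cQ W$ its spans in $R^p$ and $\cQ^p$. Since $F$ is central in $\cQ$, both are cut out by the linear equations of $W$. In particular, $RW=R^p\cap\cQ W$.

\begin{lemma}\label{lem:constant}
Suppose that all $w_i\le\nu$ and that the $\cQ$-span $\cS$ of $\cK_w$ is stable under $\theta$. Then $\cS=\cQ W$ for a subspace $W\subseteq F^p$.
\end{lemma}

\begin{proof}
Let $r=\dim_{\cQ}\cS$; we may assume $r\ge1$. Let $v$ be a row of the reduced echelon basis of $\cS$, with pivot position $i$, and let $S=v_l$ be any of its entries. We show that $S\in F$. The vectors $\theta(v)$ and $Dv$ lie in $\cS$ and agree in all pivot positions. Thus they are equal, and $S^\tau D=DS$.

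Next, we bound the leading term of $S$. The space $\cK_w$ is the solution space of a linear system over $\LL$ with at most $p\nu$ unknowns, whose coefficients are polynomials in $T$ of degree less than $N$. By Cramer's rule, it has a basis whose coefficients are polynomials of degree at most $p\nu N$. From this basis, choose a $\cQ$-basis $f^{(1)},\dots,f^{(r)}$ of $\cS$.

We look for $a_1,\dots,a_r\in R$ of degree less than $p\nu$, not all zero, such that $f=\sum_ja_jf^{(j)}$ vanishes in the $r-1$ pivot positions other than $i$. This is a homogeneous linear system over $\LL$ with $rp\nu$ unknowns and at most $(r-1)(p+1)\nu<rp\nu$ equations. Its coefficients are polynomials of degree at most $p\nu N$. So it has a nonzero solution consisting of polynomials of degree at most $p^3\nu^2N$. The resulting $f$ is nonzero, has degree less than $(p+1)\nu<m$ in $x$, and has polynomial coefficients of degree at most $p^3\nu^2N+p\nu N\le H$.

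Comparing pivot positions shows that $f=f_iv$. Hence, for every $c\in F$,
\[
S-c=f_i^{-1}(f_l-cf_i).
\]
If $\alpha x^a$ and $\beta x^{a'}$ are the leading terms of $f_i$ and $f_l-cf_i$, then $S-c$ has leading term $\sigma^{-a}(\beta/\alpha)x^{a'-a}$. So $S-c$ is zero or satisfies the hypotheses of Lemma \ref{lem:rigid}. If $S\ne0$, the case $c=0$ shows that its leading term is a constant $c_0\in F$. Then $S-c_0$ has negative degree, and the case $c=c_0$ shows that it is zero.
\end{proof}

The next lemma is the main property of our Gabidulin codes. After a small shift of the degree bounds, all relations lie in a subspace defined over $F$, and on that subspace they reduce every element of higher degree.

\begin{lemma}\label{lem:cut}
Suppose that all $w_i\le N$. Then there are an integer $0\le t\le2p$ and a subspace $W\subseteq F^p$ such that
\begin{itemize}
\item[(a)] $\cK_{w+t}\subseteq RW$;
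\item[(b)] every element of $RW$ is congruent modulo $\cK$ to an element of $RW\cap R^p_{w+t}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\cS_t$ be the $\cQ$-span of $\cK_{w+t}$. The chain $\cS_0\subseteq\cS_2\subseteq\dots\subseteq\cS_{2p+2}$ has $p+2$ members, so $\cS_t=\cS_{t+1}=\cS_{t+2}$ for some $0\le t\le2p$. We have $\theta(\cK_{w+t})\subseteq\cK_{w+t+2}$ and $\theta(af)=a^\tau\theta(f)$ for $a\in\cQ$. Hence, $\cS_t$ is stable under $\theta$. Lemma \ref{lem:constant} gives $\cS_t=\cQ W$. In particular, $\cK_{w+t+1}\subseteq RW$, which implies (a).

For (b), we use the usual argument for minimal bases \cite{For75}. For $u\in\mathbb Z$ and $f\in R^p_{w+u+1}$, let $\lead_u(f)\in\LL^p$ have as its $i$-th entry the coefficient of $x^{w_i+u}$ in $f_i$. Put $\cA_u=\lead_u(\cK_{w+u+1})$. Since $\lead_{u+1}(xf)=\sigma(\lead_u(f))$, we have $\sigma(\cA_u)\subseteq\cA_{u+1}$.

For each $u\le t$, choose elements of $\cK_{w+u+1}$ whose images extend a basis of $\sigma(\cA_{u-1})$ to a basis of $\cA_u$. Together with $\cK_{w+u}$ and $x\cK_{w+u}$, they span $\cK_{w+u+1}$ over $\LL$. As $\cK_{w+u}=0$ for small $u$, we have chosen $\dim\cA_t$ elements in total, and they span $\cS_{t+1}$ over $\cQ$. Thus $\dim\cA_t\ge\dim W$.

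Now let $u\ge t$. Elements of $R^p_{w+u+1}$ with independent images under $\lead_u$ are independent over $\cQ$, as one sees from the terms of highest degree in a relation. So $\lead_u(RW\cap R^p_{w+u+1})$ has dimension at most $\dim W$. It contains $\sigma^{u-t}(\cA_t)$, the image of $x^{u-t}\cK_{w+t+1}\subseteq\cK\cap RW$, and therefore equals it. Hence, each element of $RW\cap R^p_{w+u+1}$ is congruent modulo $\cK$ to an element of $RW\cap R^p_{w+u}$. Repeating this step proves (b).
\end{proof}

We draw two consequences. Let $\Gamma_0$ be the matrix with rows $y,\sigma(y),\dots,\sigma^{k-1}(y)$, which generates $\cC_k$.

\begin{lemma}\label{lem:defect}
Let $\Phi\in F^{bN\times bk}$ be such that $(I_b\otimes Y)\Phi$ is invertible for generic $Y$, and let $U$ be the left kernel of $\Phi$. Then $\dim(U\cap\cC_k^b)\le2b^2$. Equivalently, $(I_b\otimes\Gamma_0)\Phi$ has corank at most $2b^2$.
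\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:cut} with $p=b$ and $w=(k,\dots,k)$. The map $f\mapsto\ev(f)\Phi$ has kernel $\cK$ and sends $RW$ onto $(W\otimes\LL^N)\Phi$. This space is defined over $F$. Over $F(Y)$, it contains the injective image of $W\otimes\operatorname{rowspace}(Y)$, so its dimension is at least $k\dim W$.

By (b), the space $RW\cap R^b_{w+t}$, of dimension $(k+t)\dim W$, has the same image. By (a), the kernel of the map on this space is $\cK_{w+t}$. So $\dim\cK_w\le t\dim W\le2b^2$, and $\ev$ identifies $\cK_w$ with $U\cap\cC_k^b$.
\end{proof}

For $0\le j\le N$, call a subspace $Z\subseteq\LL^N$ \textbf{definable from $\cC_j$} if
\[
Z=\{v\in\LL^N:(v,c_2,\dots,c_p)\in U\text{ for some }c_2,\dots,c_p\in\cC_j\}
\]
for some $p\le P$ and some subspace $U\subseteq(F^N)^p$.

\begin{lemma}\label{lem:definable}
Let $Z$ be definable from $\cC_j$.
\begin{itemize}
\item[(i)] If $a>\dim Z+2P^2$, then $Z\cap\cC_{j-a}=0$.
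\item[(ii)] If $a>\codim Z+2P^2$, then $Z+\cC_{j+a}=\LL^N$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that $Z\cap\cC_{j-a}\ne0$, so that $j>a$. For $w=(j-a,j,\dots,j)$, there is $f\in\cK_w$ with $f_1\ne0$. Take $t$ and $W$ from Lemma \ref{lem:cut}. By (a), some $\beta\in W$ has $\beta_1\ne0$.

For each $i$ with $j-a+t\le i<j+t$, apply (b) to $x^i\beta$. This gives an element of $\cK$ whose first component has degree exactly $i$ and whose other components have degree less than $j+t$. These elements span a space of dimension $a$ on which $f\mapsto f_1$ is injective. Requiring all components to have degree less than $j$ imposes at most $pt\le2P^2$ linear conditions. The map $f\mapsto\ev(f_1)$ embeds the remaining subspace in $Z$. So $\dim Z\ge a-2P^2$, a contradiction.

(ii) We may assume $j+a\le N$. Let $w=(j+a,j,\dots,j)$. Apply Lemma \ref{lem:cut} to $w-2p$, and put $w'=w-2p+t$. Then $\cK_{w'}$ is a subspace of $\cK_w$ of codimension at most $2P^2$.

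The space $Z$ meets the span of $\sigma^j(y),\dots,\sigma^{j+a-1}(y)$ in dimension greater than $2P^2$. Lifting a basis of this intersection, we get a subspace of $\cK_w$ of dimension greater than $2P^2$ in which every nonzero $f$ has $\deg f_1\ge j$. Some such $f$ lies in $\cK_{w'}\subseteq RW$. Its other components have degree less than $j$, so its coefficient vector at $x^{\deg f_1}$ is a nonzero multiple of $(1,0,\dots,0)$. Hence, $(1,0,\dots,0)\in W$.

Now write any $v\in\LL^N$ as $v=\ev(h)$ with $h\in R$. By (b), there is $f'\in R^p_{w'}\subseteq R^p_w$ with $(h,0,\dots,0)-f'\in\cK$. Then $v-\ev(f'_1)\in Z$ and $\ev(f_1')\in\cC_{j+a}$.
\end{proof}

\subsection{Removing the Defect}

The dimension count in Lemma \ref{lem:defect} cannot determine the generic rank exactly. For example, the generic alternating $3\times3$ matrix is a pencil with three terms in a $1\times3$ matrix, and it is singular although no Hall-type obstruction exists. We therefore argue without a formula for the generic rank. The next lemma holds for an arbitrary starting point.

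\begin{lemma}\label{lem:exchange}
Let $M$ be a pencil with $b$ terms over $\F_q$, and let $X_0$ be a matrix over a field $\E\supseteq\F_q$. If $\rk M(X_0)$ is less than the generic rank, then there is a matrix $\Delta$ of rank at most $b$, over an extension of $\E$, with $\rk M(X_0+\Delta)>\rk M(X_0)$.
\end{lemma}

\begin{proof}
Let $\rho=\rk M(X_0)$. A $\rho\times\rho$ submatrix that is invertible at $X_0$ can be bordered by one row and one column to a generically invertible submatrix. So we may assume that $M$ is square of order $\rho+1$ and generically invertible, and that its leading $\rho\times\rho$ block is invertible at $X_0$.

Let $Y$ be generic, and consider the discrete valuation ring $\mathcal O=\E(Y)[[\varepsilon]]$. Put $X_1=X_0+\varepsilon Y$. The determinant of $M(X_1)$ is nonzero, and its leading block is invertible over $\mathcal O$. Hence, there is $u\in\mathcal O^{\rho+1}$ with last entry $1$ such that
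\[
uM(X_1)=(0,\dots,0,\psi),\qquad\psi\ne0.
\]
The vectors $uB_1,\dots,uB_b$ lie in a direct summand of rank at most $b$ of the ambient free $\mathcal O$-module. Let $\Pi$ be a projection matrix over $\mathcal O$ onto this summand, and put $\Delta=\varepsilon\Pi Y$. Since $uB_j\Pi=uB_j$, we have $uM(X_0+\Delta)=uM(X_1)$. Since $\Delta\equiv0\pmod\varepsilon$, the leading block of $M(X_0+\Delta)$ is invertible over $\mathcal O$. So $\det M(X_0+\Delta)$ is a unit times $\psi$, and it is nonzero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We verify the hypothesis of Lemma \ref{lem:reduction}. Let $\Phi\in\F_q^{bN\times bk}$ be such that $M(Y)=(I_b\otimes Y)\Phi$ is generically invertible, and let $U$ be the left kernel of $\Phi$. If $\Phi_1,\dots,\Phi_b$ are the consecutive blocks of $N$ rows of $\Phi$, then $M(Y)$ has the block rows $Y\Phi_j$. In particular, $M$ is a pencil with $b$ terms.

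\medskip\noindent\underline{Step 1: a correction of bounded rank.}
By Lemma \ref{lem:defect} and at most $2b^2$ applications of Lemma \ref{lem:exchange}, the matrix $M(\Gamma_0+\Delta)$ is invertible for some $\Delta$ of rank at most $r=2b^3$ over an extension of $\LL$. Thus $\det M(\Gamma_0+\Lambda E)$ is a nonzero polynomial over $\LL$ in the entries of a $k\times r$ matrix $\Lambda$ and an $r\times N$ matrix $E$. Each variable enters $M(\Gamma_0+\Lambda E)$ linearly, with a coefficient matrix of rank at most $b$. So the polynomial has degree at most $b$ in each variable. Since $|F|>b$, we can fix $\Lambda$ and $E$ \emph{over $F$} such that $M(\Gamma_0+\Lambda E)$ is invertible.

\medskip\noindent\underline{Step 2: the first $\kappa$ rows need no correction.}
The space $U^+=U+\operatorname{rowspace}(E)^b$ is defined over $F$. By Lemma \ref{lem:defect}, $\dim(U^+\cap\cC_k^b)\le2b^2+br$. Let $Z\subseteq\cC_k$ be the sum of the $b$ projections of $U^+\cap\cC_k^b$ to its components. Then $\dim Z\le2b^3+2b^5$. A vector $v$ lies in $Z$ if and only if
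\[
v=\sum_jc^{(j)}_j\quad\text{for some }c^{(1)},\dots,c^{(b)}\in U^+\cap\cC_k^b .
\]
So $Z$ is definable from $\cC_k$, with $p=b^2+1$. Lemma \ref{lem:definable}(i) with $a=g$ gives $Z\cap\cC_\kappa=0$.

The matrix $\Lambda$ describes the linear map $u\Gamma_0\mapsto u\Lambda$ on $\cC_k$. Choose $\Lambda'\in\LL^{k\times r}$ describing a map that agrees with this one on $Z$ and vanishes on $\cC_\kappa$. Then $\Gamma_1=\Gamma_0+\Lambda'E$ has the same first $\kappa$ rows as $\Gamma_0$.

We claim that $M(\Gamma_1)$ is invertible. If $(u_1,\dots,u_b)$ is in its left kernel, then $(u_j\Gamma_0+u_j\Lambda'E)_j\in U$. Hence $(u_j\Gamma_0)_j\in U^+$, and each $u_j\Gamma_0$ lies in $Z$. So $u_j\Lambda'=u_j\Lambda$ for all $j$. Therefore, $(u_1,\dots,u_b)$ is in the left kernel of $M(\Gamma_0+\Lambda E)$, which is zero.

\medskip\noindent\underline{Step 3: the other rows can be taken in a fixed small space.}
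The space $\Omega=(\cC_\kappa^b)\Phi\subseteq\LL^{bk}$ is spanned by the $b\kappa$ rows of $M(\Gamma_1)$ that come from the first $\kappa$ rows of $\Gamma_1$. By Step 2, its codimension is $b(k-\kappa)\le bg$. Let
\[
Z'=\{v\in\LL^N:v\Phi_j\in\Omega\text{ for }j=1,\dots,b\}.
\]
Then $\cC_\kappa\subseteq Z'$ and $\codim Z'\le b^2g$. Membership in $Z'$ means that $v\Phi_j=c^{(j)}\Phi$ for some $c^{(1)},\dots,c^{(b)}\in\cC_\kappa^b$. So $Z'$ is definable from $\cC_\kappa$, with $p=b^2+1$. Lemma \ref{lem:definable}(ii) with $a=g'$ gives
\[
\LL^N=Z'+\operatorname{span}_\LL\{\sigma^\kappa(y),\dots,\sigma^{\kappa+g'-1}(y)\}.
\]
Adding an element of $Z'$ to one of the last $k-\kappa$ rows of $\Gamma_1$ adds elements of $\Omega$ to the corresponding rows of $M(\Gamma_1)$. This does not change the determinant. In this way, we can bring $\Gamma_1$ into the form \eqref{Gamma}, with $\xi$ replaced by a matrix over $\LL$.

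\medskip\noindent\underline{Step 4: specialization.}
By Step 3, $\det M(\Gamma(T,\xi))$ is a nonzero element of $\K[T,\xi]$. It has degree at most $b$ in each $\xi_i$ and degree less than $bkN$ in $T$. The substitution \eqref{kronecker} sends its monomials to powers of $\omega$ with distinct exponents less than $(b+1)^JbkN$. These powers are linearly independent over $\K$, so $\det M(\Gamma)\ne0$.
\end{proof}

\subsection{Field Size and Complexity}

\begin{theorem}\label{thm:size}
The parameters in \eqref{parameters} can be chosen so that
\[
d\le2^{O(b^{13})}\,k\,N^{2+o(1)},
\]
uniformly in $q$. The field $\F_{q^d}$ and the matrix $X$ can be computed deterministically in time polynomial in $d$, $\log q$ and the characteristic of $\F_q$.
\end{theorem}

\begin{proof}
We use the following result of Adleman, Pomerance and Rumely \cite[Theorem 3]{APR83}. For every large $m_0$, there is a positive integer $e_0\le(\log m_0)^{O(\log\log\log m_0)}$ such that the primes $\pi$ with $(\pi-1)\mid e_0$ have product greater than $m_0^2$.

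Apply it to $m_0=(P+1)\nu$, enlarged to an absolute constant if necessary. Each of these primes is at most $e_0+1$. After discarding $2$ and the characteristic, their product still exceeds $m_0$, and each remaining prime divides $q^{e_0}-1$. Multiply them one at a time until the product $m$ exceeds $m_0$. Then $m$ is odd, divides $q^{e_0}-1$, and satisfies $m\le(e_0+1)m_0$.

Let $e$ be the least multiple of $e_0$ with $q^e>mH+1$. Then $F^*$ has an element $\zeta$ of order $m$ and an element $\gamma$ of order greater than $mH$, so \eqref{parameters} holds. We have $em\le m_0^{1+o(1)}$, $m_0=O(b^4N)$ and $J\le gg'=O(b^{12})$. This gives the bound on $d$.

The integer $e_0$ is found by trial. Extension fields can be constructed, and polynomials factored, deterministically in time polynomial in the degrees, $\log q$ and the characteristic \cite{Sho90,Ber70}. This provides $F$, $\K$, $\omega$ and $\zeta$. At most $(mH)^2$ elements of $F^*$ have order at most $mH$, so $\gamma$ is also found by trial. The element $s$ is found by linear algebra. The remaining steps are \eqref{recursion}, \eqref{Gamma}, \eqref{kronecker} and Gaussian elimination.
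\end{proof}

For $b=1$, Gabidulin codes over finite fields give $d=N$. From $b=2$ on, linear degree is impossible for square $X$. The proof is a pigeonhole argument of the kind used in \cite{BDG24}.

\begin{theorem}\label{thm:lower}
If $X\in\F_{q^d}^{k\times(N-k)}$ is $2$-universal over $\F_q$, then $d\ge\min\{k,N-k\}^2$.
\end{theorem}

\begin{proof}
Submatrices of $X$ are $2$-universal, so we may assume that $X$ is square of order $a=\min\{k,N-k\}$. Let $Y$ be generic of this order and $v=(1,0,\dots,0)$. For $A\in\F_q^{a\times a}$, put $\varphi_A(Y)=v(Y-A)^{-1}v^\top$. In lowest terms, the denominator of $\varphi_A$ is the irreducible polynomial $\det(Y-A)$. This polynomial determines $A$ through its part of degree $a-1$, because the cofactors of $Y$ are linearly independent. So for $A\ne A'$,
\[
\det\begin{bmatrix}Y-A&0&v^\top\\0&Y-A'&v^\top\\v&-v&0\end{bmatrix}
=\det(Y-A)\det(Y-A')\big(\varphi_{A'}(Y)-\varphi_A(Y)\big)
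\]
is a nonzero polynomial. The matrix on the left is a pencil with two terms, and $Y-A$ is a pencil with one term. Hence, the $q^{a^2}$ values $\varphi_A(X)\in\F_{q^d}$ are defined and distinct.
\end{proof}

\begin{remark}\label{rem:b}
Every matrix of affine linear forms is a pencil, with one term for each occurrence of a variable. For fixed $b$ and $q$, Theorems \ref{thm:main} and \ref{thm:size} compute the generic rank of a pencil in deterministic polynomial time, by a single evaluation. A construction that is polynomial in $b$ as well would therefore derandomize identity testing for arbitrary symbolic determinants, a problem tied to circuit lower bounds \cite{KI04}.
\end{remark}

\section{Construction of Convolutional Codes and Maximally Recoverable Codes}

We first state the general consequence for matrix completion.

\begin{corollary}\label{cor:block}
For all $q$, $b$ and $n$, there are $n\times n$ matrices $X_1,\dots,X_b$ over $\F_{q^d}$, with $d\le2^{O(b^{13})}n^{3+o(1)}$, that have the following property. Every block completion problem over $\F_q$ with at most $b$ free blocks, each of size at most $n\times n$, is solved by filling the $i$-th class of equal blocks with the upper left corner of $X_i$. In fact, all non-trivial minors of all orders become nonzero. The matrices are computable within the time bound of Theorem \ref{thm:size}.
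\end{corollary}

\begin{proof}
Let $X=[X_1\ \cdots\ X_b]$ be $b$-universal. The matrix to be completed is a pencil in $X$, in which $A$ holds the prescribed entries and each free block contributes one term.
\end{proof}

\begin{remark}
The same $X$ attains the generic rank of every matrix built by sums, products and block formation from matrices over $\F_q$ and at most $b$ occurrences of $X$. Indeed, when a vector $u$ is multiplied by such an expression, the vector entering the $j$-th occurrence of $X$ is an $\F_q$-linear function of $u$ and the earlier outputs $w_1,\dots,w_{j-1}$. The proof of Lemma \ref{lem:reduction} goes through with this function in place of $uB_j$. In particular, a rank bound on a free block, such as a locality constraint in \cite[Remark 2]{DLSS26}, can be imposed by writing the block as a product of two free blocks.
\end{remark}

Next, we pass from an arbitrary MR-LRC with UL to a convolutional code. Let $G_0\in\F_q^{k\times n}$ generate such a code, with $h$ global parities. Let $Q\in\F_q^{(k+h)\times n}$ be the block diagonal matrix formed by generator matrices of the local codes and $I_h$. Then $G_0=\hat G_0Q$ for some $\hat G_0\in\F_q^{k\times(k+h)}$.

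\begin{theorem}\label{thm:conv}
Let $L\ge1$, and let $[X_1\ \cdots\ X_L]$ be $L$-universal over $\F_q$, with blocks of size $k\times(k+h)$. Put
\[
G(z)=G_0+X_1Qz+\dots+X_LQz^L .
\]
Then every coefficient of every codeword satisfies the local parity checks of the given code, and the restriction of $G(z)$ to any admissible set has the optimal column distance $d_L^c=h(L+1)+1$. In particular, if $G_0$ is any MDS matrix, $Q=I_n$ and $n>(L+1)k$, then $G(z)$ generates an $(n,k,kL)$ MDP code.
\end{theorem}

\begin{proof}
The first claim holds because all coefficients of codewords lie in the row space of $Q$. Now consider a minor of the restricted sliding generator matrix as in Theorem \ref{thm:criterion}. Suppose that it uses $\rho_t$ columns at time $t$, and let $Q_t$ consist of the corresponding columns of $Q$. Since they belong to an admissible set,
\[
\rk Q_t=\rho_t,\qquad\rk(\hat G_0Q_t)=\min\{k,\rho_t\}.
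\]
Moreover, $\rho_0+\dots+\rho_t\le(t+1)k$ for all $t$. The sliding generator matrix is a pencil with $L$ terms, one for each block row except the last. It therefore suffices to show that, for generic $\hat G_1,\dots,\hat G_L$ and $j\le L$, the block upper triangular matrix $M_j=(\hat G_{t-a}Q_t)_{0\le a\le t\le j}$ has independent columns.

We use induction on $j$. Suppose that $M_jv=0$ for a nonzero column vector $v$ with blocks $v_0,\dots,v_j$. By induction, $v_j\ne0$. Since $M_j$ has at least as many rows as columns, there is also $u=(u_0,\dots,u_j)\ne0$ with $uM_j=0$. Let $a$ be minimal with $u_a\ne0$.

If $a=j$, then $\hat G_0Q_j$ has nonzero left and right kernels, contrary to its rank. If $a<j$, differentiate $M_jv=0$ with respect to the $(i,l)$ entry of $\hat G_{j-a}$ and multiply by $u$. This gives $(u_a)_i(Q_jv_j)_l=0$ for all $i$ and $l$, which is impossible.

For the last claim, $X_L$ has rank $k$, so $\delta=kL$. Since $\delta<n-k$, we get $\lfloor\delta/k\rfloor+\lfloor\delta/(n-k)\rfloor=L$.
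\end{proof}

For fixed $L$, the extension degree is at most $n^{3+o(1)}$. Optimality after every admissible restriction is the property underlying the partial MDP codes of \cite{MN20}. In comparison, \cite{DLSS26} completes a superregular or Vandermonde $G_0$ for $L=1$, over smaller fields and with a sparse $G_1$.

Finally, the same matrix gives the codes with repeated blocks mentioned in the introduction.

\begin{corollary}\label{cor:tensor}
Let $X$ be $b$-universal over $\F_q$, and let $\cC$ be the $[N,k]$ code generated by $G=[I_k\ X]$.
\begin{itemize}
\item[(a)] Let $\cC_{\mathrm{col}}$ be any linear code over $\F_q$ of dimension at most $b$ and of any length. Then $\cC_{\mathrm{col}}\otimes\cC$ corrects every erasure pattern that $\cC_{\mathrm{col}}\otimes\cC'$ corrects for some $[N,k]$ code $\cC'$ over some extension of $\F_q$.
\item[(b)] For all matrices $V_1,\dots,V_b$ over $\F_q$ with $N$ rows, the intersection of the column spaces of $GV_1,\dots,GV_b$ has the same dimension as for a generic $k\times N$ matrix $G$. Thus $\cC$ is MRD of order $b$ \cite{GXYZ24}, and in particular MDS of order $b$ \cite{BGM22}.
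\end{itemize}
\end{corollary}

\begin{proof}
Both properties depend only on the row space of $G$, so it suffices to compare $G$ with $[I_k\ Y]$ for generic $Y$.

(a) If $G_{\mathrm{col}}$ generates $\cC_{\mathrm{col}}$, then $G_{\mathrm{col}}\otimes G$ is a pencil with one term for each row of $G_{\mathrm{col}}$. A pattern is correctable exactly if the unerased columns form a matrix of full row rank.

(b) The linear system $v=GV_ia_i$, $i=1,\dots,b$, in the column vectors $v,a_1,\dots,a_b$ is given by a pencil with $b$ terms. The dimension of its solution space is the dimension of the intersection plus $\sum_i\dim\ker(GV_i)$. Both the total and each term of this sum take their generic values.
\end{proof}

\section{Conclusion}

For a bounded number of free blocks, matrix completion does not need a separate construction for each pattern. One explicit matrix, over an extension of degree at most $N^{3+o(1)}$, works for all patterns and all prescribed entries. This answers the request of \cite{DLSS26} for a uniform method within this class of problems.

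Two questions remain open. The first concerns the exponent. There are only $q^{b^2kN}$ matrices $\Phi$ in Lemma \ref{lem:reduction}, so a random choice gives a $b$-universal matrix with $d=O(b^2kN)$. With Theorem \ref{thm:lower}, the optimal degree for square $X$ and fixed $b\ge2$ is $\Theta(N^2)$, and our explicit construction exceeds it by a factor $N^{1+o(1)}$. The second concerns growing $b$. Our bound is not polynomial for convolutional codes of growing memory, for general zero patterns, or for the sparse diagonal patterns of \cite{DLSS26}, where each free entry is a block of its own. By Remark \ref{rem:b}, a uniform method for such patterns will have to use further structure, unless it also solves identity testing for symbolic determinants.

\end{document}
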